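\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\Tc}{T_{\scriptscriptstyle\mathrm{C}}}
\newcommand{\Pinf}{\mathbb P_\infty}
\newcommand{\Einf}{\mathbb E_\infty}
\newcommand{\Q}{\mathbb Q}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\bf An Elementary Proof of the CUSUM Run Length Bound for Mutually Exciting Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the false alarm guarantee of Wang, Xie, Xie, Cuozzo and Mak for the CUSUM procedure on Hawkes networks. The guarantee says that, with threshold $b$ and no change in the data, on average at least $(1-o(1))e^b/2$ events precede the reported change-point, and hence the alarm. The existing proof combines the martingale property of a continuous-time likelihood ratio, Ville's maximal inequality, a union bound and a truncated tail sum. We use none of these: we compare two densities and expand a square. This gives the explicit bound $(e^b-1)/2$ at every threshold. The same comparison shows that on average at least $e^b-1$ events precede the alarm, which leads to a bound on the run length in units of time.
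\end{abstract}

\section{Introduction}

Hawkes processes \citep{hawkes} describe streams of events in which each event makes later ones more likely, as happens with earthquakes, neuronal spikes and posts on a social network. When such a stream is monitored for a change in the network, the detection threshold has to be high enough to make false alarms rare. The classical analysis of the CUSUM procedure \citep{page,lorden} does not directly say how high, because it assumes independent observations.

Several detection methods have been developed for dependent event data. In \citet{li}, changes in a Hawkes network were detected with a generalized likelihood ratio. In \citet{elkaroui}, CUSUM was proved optimal for a proportional change of intensity, with run lengths measured in events. A score-based method for spatio-temporal data was studied in \citet{zhou}. Our subject is the CUSUM procedure of \citet{wang}. Their main theorem (Theorem B.1 of the arXiv version) states that, when there is no change, the alarm time $\Tc$ and the reported change-point $\hat\tau$ satisfy
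\begin{equation}\label{eq:source}
\Einf\big[|\{r\ge1:t_r\le \Tc\}|\big]\ \ge\ \Einf\big[|\{r\ge1:t_r\le\hat\tau\}|\big]\ \ge\ \frac{1-o(1)}{2}\,e^b
\end{equation}
as the threshold $b$ grows, where $t_1,t_2,\ldots$ are the event times. Theirs is the only proof of \eqref{eq:source} that we know.

This note derives \eqref{eq:source}, with $o(1)=e^{-b}$, directly from the definition of the process. Let $p_k$ be the probability of reporting a change just after the $k$-th event. Data that trigger this report are at least $e^b$ times more likely under such a change than under none, so $p_k\le e^{-b}$. Expanding a square then gives
\[
1=\Big(\sum_k p_k\Big)^2\le e^{-b}\sum_k(2k+1)p_k,
\]
which is the result. The plan of passing through the bound $p_k\le e^{-b}$ is due to \citet{wang}. The comparison of densities is the one \citet{wald} used to bound the error probabilities of his sequential test, and the expansion of the square is a familiar symmetrization. Our contribution is to show that these two devices suffice.

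The likelihood of a point process is recalled in Section~\ref{sec:prelim}. The procedure and the results are stated in Section~\ref{sec:cusum}, other methods of proof are compared in Section~\ref{sec:alt}, and Section~\ref{sec:conclusion} closes with a short discussion. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

The main proof needs only the rule by which an intensity generates data, which we now recall.

\subsection{Point Processes}

The data are events $(t_r,u_r)$, $r\ge1$, with times $0<t_1<t_2<\cdots$ and nodes $u_r\in[D]=\{1,\ldots,D\}$. We put $t_0=0$, which is not an event. Let $\mathcal H_t$ be the list of events in $(0,t]$, let $N_t$ be their number, and let $N^i_t$ be the number on node $i$.

A conditional intensity consists of nonnegative measurable functions $\lambda_i(s)$, $i\in[D]$, of the time $s$ and the events strictly before $s$, locally integrable in $s$ for every finite list of events. Write $\Lambda=\sum_i\lambda_i$. Events are generated one at a time. Given the first $m$ of them, no further event occurs by time $s$ with probability $\exp(-\int_{t_m}^s\Lambda)$, and the next event has density $\lambda_u(s)\exp(-\int_{t_m}^s\Lambda)$ at $(s,u)$. Multiplying the densities of the events in $(0,t]$ by the probability that no further event occurs by time $t$ gives the usual likelihood:
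\begin{equation}\label{eq:density}
\mathbb P(\mathcal H_t\in B)=\int_B f_t,\qquad
f_t=\prod_{r=1}^{N_t}\lambda_{u_r}(t_r)\,\exp\Big(-\int_0^t\Lambda(s)\,ds\Big).
\end{equation}
Here $B$ is any measurable set of finite lists, and $\int_B$ sums over the length of the list and its nodes and integrates over its ordered times.

\subsection{Hawkes Networks}

A Hawkes network has locally integrable base rates $\mu_i\ge0$, kernels $\varphi_{ij}\ge0$ of integral one on $(0,\infty)$, and a nonnegative influence matrix $A_0=(\alpha_{ij,0})$. Its intensity is
\[
\lambda_{i,\infty}(s)=\mu_i(s)+\sum_{r:\,0<t_r<s}\alpha_{iu_r,0}\,\varphi_{iu_r}(s-t_r).
\]
We write $\Pinf$, $\Einf$ and $f^\infty_t$ for its law, expectation and likelihood. We assume $\sum_i\int_0^\infty\mu_i=\infty$, so that every $t_r$ is finite. This holds in the stationary setting of \citet{wang}, where the base rates are constant and not all zero. Without it, a stable network produces a finite expected number of events in total, and \eqref{eq:source} cannot hold.

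\section{The CUSUM Detection Framework}\label{sec:cusum}

\subsection{Problem Set-up}

Under the null hypothesis the data have law $\Pinf$. In the model of \citet{wang}, a change at time $\tau$ replaces $A_0$ by a given nonnegative matrix $A_1=(\alpha_{ij,1})$ and erases the influence of earlier events. The intensity is then
\[
\lambda_{i,\tau}(s)=
\begin{cases}
\lambda_{i,\infty}(s), & s\le\tau,\\[2pt]
\mu_i(s)+\sum_{r:\,\tau<t_r<s}\alpha_{iu_r,1}\,\varphi_{iu_r}(s-t_r), & s>\tau.
\end{cases}
\]

\subsection{The CUSUM Statistic}

The evidence at time $t$ for a change at time $\tau<t$ is
\begin{equation}\label{eq:llr}
\ell_{t,\tau}=\sum_{r:\,\tau<t_r\le t}\log\frac{\lambda_{u_r,\tau}(t_r)}{\lambda_{u_r,\infty}(t_r)}
-\sum_{i\in[D]}\int_\tau^t\big(\lambda_{i,\tau}(s)-\lambda_{i,\infty}(s)\big)\,ds,
\end{equation}
with $\log0=-\infty$. It is defined when $\mathcal H_t$ is a finite list with $f_t^\infty>0$, and alarms are raised only on such lists. Put $\ell_{t,t_k^+}=\lim_{\tau\downarrow t_k}\ell_{t,\tau}$, which for $k=0$ equals $\ell_{t,0}$. Given a grid size $\gamma>0$ and a threshold $b>0$, Algorithm~1 of \citet{wang} stops at
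\[
\Tc=\inf\Big\{t\in\{\gamma,2\gamma,\ldots\}:\ \max_{k\ge0:\,t_k<t}\ell_{t,t_k^+}>b\Big\}.
\]
It reports $\hat\tau=t_K^+$, where $K$ is the maximizing index at time $\Tc$. Ties may be broken by any measurable rule based on the observed list, and nothing below changes if $>b$ is replaced by $\ge b$. If there is no alarm, we set $\Tc=\hat\tau=K=\infty$. The two counts in \eqref{eq:source} are thus $N_{\Tc}$ and $K$.

The candidate $t_k^+$ is a random time, but it corresponds to a single fixed model. Whether $s\le t_k$ can be read from the events before $s$, so $(\lambda_{i,t_k})_{i\in[D]}$ is itself a conditional intensity. It generates $k$ events under the null hypothesis and then switches. Let $\Q_k$ be its law and $f^k_t$ its likelihood \eqref{eq:density}.

\begin{lemma}\label{lem:ratio}
If $t_k<t$ and $f^\infty_t>0$, then $\ell_{t,t_k^+}=\log(f^k_t/f^\infty_t)$.
\end{lemma}

\noindent The lemma says only that the statistic is the log-likelihood ratio it was designed to be. It is checked in Appendix~\ref{app:lemma}.

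\subsection{Theoretical Properties}

The main result is the average run length (ARL) bound \eqref{eq:source} with an explicit error term. Its proof is in Appendix~\ref{app:thm}.

\begin{theorem}[ARL of CUSUM]\label{thm:arl}
For all $b>0$ and $\gamma>0$,
\[
\Einf[N_{\Tc}]\ \ge\ \Einf[K]\ \ge\ \frac{e^b-1}{2}.
\]
\end{theorem}

For the alarm time alone, the factor $1/2$ can be removed, and the count of events can be converted into elapsed time. This supplement is proved in Appendix~\ref{app:prop} and is not needed for the theorem.

\begin{proposition}[ARL in events and in time]\label{prop:time}
For all $b>0$ and $\gamma>0$, we have $\Einf[N_{\Tc}]\ge e^b-1$. If moreover the vector $\boldsymbol\mu$ of base rates is constant and $A_0$ has spectral radius less than one, then
\[
\Einf[\Tc]\ \ge\ \frac{e^b-1}{\mathbf 1^{\top}(I-A_0)^{-1}\boldsymbol\mu}.
\]
\end{proposition}

\begin{remark}[Scope]
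The proofs never use that $K$ is a maximizer, only that $\ell_{\Tc,t_K^+}\ge b$ at an alarm. Both results therefore remain true if candidates are discarded to save memory. The matrix $A_1$ need not be stable or correctly specified.
\end{remark}

\section{Alternative Proof Techniques}\label{sec:alt}

There are two established routes to bounds of this kind.

\subsection{Maximal Inequality and Union Bound}

The proof of \citet{wang} starts from the fact that $(\exp\ell_{t,\tau})_{t\ge\tau}$ is a martingale for each fixed $\tau$. Ville's inequality \citep{ville} is then used to obtain $\Pinf(K=k)\le e^{-b}$. A union bound gives $\Pinf(K\ge k)\ge1-ke^{-b}$, and these tail bounds are summed up to $\lfloor e^b\rfloor$ and estimated asymptotically. A similar summation appears in \citet{shekhar}.

That proof is short, but it takes the martingale property from the theory of point processes without proof. It also needs the property at the random times $t_k^+$, which requires a further argument. In our proof, the martingale property, its extension to random times and the maximal inequality are all replaced by integrating the pointwise inequality $f^\infty_t\le e^{-b}f^k_t$. The union bound, the tail sum and its truncation are replaced by one algebraic identity.

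\subsection{Optional Stopping}

In discrete time, one can dominate the CUSUM statistic by the Shiryaev--Roberts sum of likelihood ratios and apply optional stopping. General forms of this method are given by \citet{shin} and, for clocks other than elapsed time, by \citet{ramdas}. The first bound of Proposition~\ref{prop:time} is the analogue of these results for event counts, and we do not claim it as a new principle. The method bounds the mean of a stopping time. Since $\hat\tau$ is chosen in hindsight, it does not directly give the bound on $\Einf[K]$ in \eqref{eq:source}.

\section{Conclusion and Discussions}\label{sec:conclusion}

The false alarm guarantee for CUSUM on Hawkes networks follows from the likelihood formula and two one-line estimates. The second estimate is an equality when $e^b$ is an integer and $K$ is uniform on $\{0,\ldots,e^b-1\}$. Improving the constant $1/2$ for $\Einf[K]$ would therefore require more information than $\Pinf(K=k)\le e^{-b}$. Like the original theorem, our results concern the statistic computed with the exact null intensity. We do not treat truncation of the pre-change kernels, or the detection delay, for which \citet{wang} leave the general proof open.

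\appendix

\section{Proof of Lemma~\ref{lem:ratio}}\label{app:lemma}

\begin{proof}
For $\tau$ slightly larger than $t_k$, the events after $\tau$ are the events after $t_k$. Only the lower limit of the integral in \eqref{eq:llr} then depends on $\tau$, so $\ell_{t,t_k^+}=\ell_{t,t_k}$. This equals $\log(f^k_t/f^\infty_t)$ by \eqref{eq:density}, since the two intensities agree up to time $t_k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:arl}}\label{app:thm}

\begin{proof}
Clearly $N_{\Tc}\ge K$. We may assume that the numbers $p_k=\Pinf(K=k)$, $k\ge0$, sum to one, since otherwise $\Einf[K]=\infty$. For a grid time $t$, the event $\{\Tc=t,\,K=k\}$ is a set $B_{t,k}$ of finite lists $\mathcal H_t$, and on this set $f^\infty_t\le e^{-b}f^k_t$ by Lemma~\ref{lem:ratio}. Summing over the grid,
\begin{equation}\label{eq:wald}
p_k=\sum_t\int_{B_{t,k}}f^\infty_t\ \le\ e^{-b}\sum_t\int_{B_{t,k}}f^k_t\ =\ e^{-b}\,\Q_k(K=k)\ \le\ e^{-b}.
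\end{equation}
Hence
\[
1=\Big(\sum_k p_k\Big)^2=\sum_k p_k\Big(p_k+2\sum_{j<k}p_j\Big)\le e^{-b}\sum_k(2k+1)p_k=e^{-b}\big(2\,\Einf[K]+1\big).\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:time}}\label{app:prop}

\begin{proof}
Both bounds are trivial if $\Pinf(\Tc=\infty)>0$, so assume again that $\sum_kp_k=1$. If $K=k$, then $t_k\le\Tc$. The event $\{t_k\le\Tc\}$ says that no alarm occurs before $t_k$, so it is determined by the first $k$ events. These have the same law under $\Q_k$ as under $\Pinf$. By \eqref{eq:wald},
\[
e^b=\sum_{k\ge0}e^bp_k\le\sum_{k\ge0}\Q_k(t_k\le\Tc)=\sum_{k\ge0}\Pinf(t_k\le\Tc)=1+\Einf[N_{\Tc}].
\]

For the second bound we may assume $\Einf[\Tc]<\infty$. We use the standard identity
\[
\Einf[N^i_\sigma]=\Einf\Big[\int_0^\sigma\lambda_{i,\infty}(s)\,ds\Big],
\]
valid for every stopping time $\sigma$ \citep[Chapters II and III]{bremaud}. Take $\sigma=\min\{\Tc,t_m\}$ and put $n_i=\Einf[N^i_\sigma]\le m$. Each kernel integrates to one, so
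\[
n_i\le\mu_i\,\Einf[\Tc]+\sum_{j\in[D]}\alpha_{ij,0}\,n_j,\qquad i\in[D].
\]
The matrix $(I-A_0)^{-1}=\sum_{r\ge0}A_0^r$ has nonnegative entries. Therefore
\[
\Einf[N_\sigma]=\sum_i n_i\le\mathbf 1^\top(I-A_0)^{-1}\boldsymbol\mu\;\Einf[\Tc].
\]
As $m\to\infty$, the left side increases to $\Einf[N_{\Tc}]$, which is at least $e^b-1$.
\end{proof}

\end{document}
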